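\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\sn}[1]{\|#1\|_{\mathrm{s}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}

\title{Order reduction of Hamiltonian and kinetic Langevin\\ integrators in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a product target in dimension $d$, Hamiltonian Monte Carlo with an integrator of order $p$ needs $\mathcal{O}(d^{1/(2p)})$ steps per accepted proposal. For $p=2$ this scaling is known to extend to strongly Hessian Lipschitz potentials. We show that for $p>2$ it fails, even for well-conditioned potentials whose higher derivatives all have dimension-free Frobenius norms, and we find the scaling that replaces it. We give a necessary and sufficient condition for a reversible splitting integrator to improve on $d^{1/4}$. Unless some of its kick coefficients sum to zero, its exponent is exactly $1/4$ or exactly $1/8$, however high its classical order. For example, the triple jump methods of orders $4,6,8,\dots$ all have exponent $1/4$ when built from position Verlet, and $1/8$ when built from velocity Verlet. The Gauss method with an odd number $r$ of stages has exponent $1/(2r+2)$, so arbitrarily small exponents are attained without product structure. The lower bounds also hold for the Wasserstein bias of unadjusted kinetic Langevin samplers.
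\end{abstract}

\section{Introduction}
\citet{SZ} combine contraction with local error estimates to bound the Wasserstein bias of discretizations of kinetic Langevin dynamics,
\begin{equation}\label{eq:ULD}
dx=v\,dt,\qquad dv=-\nabla f(x)\,dt-\gamma v\,dt+\sqrt{2\gamma}\,dW(t).
\end{equation}
The invariant measure is $\pi^*\propto e^{-H}$, where $H(x,v)=f(x)+|v|^2/2$, and we write $\pi$ for its position marginal. For $\gamma=0$, equation \eqref{eq:ULD} defines the Hamiltonian flow $\Phi_t$ used in Hamiltonian Monte Carlo (HMC).

For product targets, an integrator of order $p$ can be run with stepsize $h\asymp d^{-1/(2p)}$ \citep{CG,BPRSS,MS}. This is the usual argument for high-order splitting integrators; see \citet[Section 6]{DSZ} for a recent account. When $p=2$ the product structure can be replaced by a bound on a tensor norm of $\nabla^3f$. This was shown for Metropolized leapfrog by \citet{CGJ}, and for the UBU integrator by \citet{PW}, who corrected a lost power of $d$ in \citet{SZ}. We ask whether tensor norm bounds also give the product scaling when $p>2$. They do not, and Theorem \ref{thm:main} gives the exponents that hold instead.

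\subsection{Assumptions}
Let $g=\nabla f$ and $\HH=\nabla^2f$, and let $\fn{\cdot}$ be the Frobenius norm of a tensor.

\begin{assumption}\label{as:convex}
$f:\RR^d\to\RR$ is smooth and $mI\preceq\HH(x)\preceq LI$ for all $x$, where $m>0$.
\end{assumption}

\begin{definition}
For a tensor $A$ with at least two indices, the strong norm $\sn{A}$ is the largest Frobenius norm obtained by contracting one index of $A$ with a unit vector.
\end{definition}

\begin{assumption}\label{as:strong}
For every $j\ge3$ there is $S_j$ such that $\sn{\nabla^jf(x)}\le S_j$ for all $x$.
\end{assumption}

For matrices $\sn{\cdot}$ is the operator norm. For symmetric tensors with three indices it is $\|\cdot\|_{\{1,2\}\{3\}}$, so the case $j=3$ is the strongly Hessian Lipschitz condition. If $A\cdot B$ denotes a contraction over one pair of indices, the definition gives
\begin{equation}\label{eq:contract}
\fn{A\cdot B}\le\sn A\fn B,\qquad \sn{A\cdot B}\le\sn A\sn B,\qquad \fn A\le\sqrt N\sn A,
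\end{equation}
where $N$ is the range of any one index of $A$. In particular, Assumption \ref{as:strong} holds with dimension-free constants for $\sum_i\phi_i((Mx)_i)$, if $\sn M$ and the higher derivatives of the $\phi_i$ are bounded.

Throughout, $C,c,h_0$ are positive constants that do not depend on $d$ or $h$. They may depend on the integrator, on $\gamma$, on the integration time $T$, and on $m$, $L$ and finitely many $S_j$. We always take $0<h\le h_0$.

\subsection{Acceptance probability and Wasserstein bias}
Let $\Psi_h$ be one step of a reversible symplectic integrator. Fix $T>0$ with $\sin T\neq0$ and put $n=\lceil T/h\rceil$. The energy error and the mean acceptance probability of HMC are
\[
\Delta H=H\circ\Psi_h^n-H,\qquad a(h)=\EE_{\pi^*}\min\{1,e^{-\Delta H}\}.
\]

\begin{definition}
An integrator has \emph{exponent} $\alpha$ if both of the following hold.
\begin{enumerate}
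\item Under Assumptions \ref{as:convex} and \ref{as:strong}, $a(h)\ge1/2$ whenever $h\le cd^{-\alpha}$.
\item There are potentials $f_d$, satisfying these assumptions with constants independent of $d$, for which $a(h_d)\to0$ whenever $h_d\to0$ and $h_dd^{\alpha}\to\infty$.
\end{enumerate}
\end{definition}

The \emph{unadjusted chain} for \eqref{eq:ULD} replaces $v$ by $e^{-\gamma h}v+(1-e^{-2\gamma h})^{1/2}\xi$, with $\xi\sim\mathcal N(0,I)$, and then applies $\Psi_h$. We denote its kernel by $K_h$ and its invariant law by $\pi_h$. Its bias is the $2$-Wasserstein distance $\WW_2(\pi_h,\pi^*)$.

\section{Splitting integrators and loss of order in high dimension}
The integrators $\Psi_h(x,v)=(x',v')$ that we study have the form
\begin{equation}\label{eq:RKN}
\begin{gathered}
Y_l=x+c_lhv-h^2\sum_{j=1}^ra_{lj}\,g(Y_j),\qquad l=1,\dots,r,\\
x'=x+hv-h^2\sum_lb_l(1-c_l)g(Y_l),\qquad v'=v-h\sum_lb_l\,g(Y_l),
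\end{gathered}
\end{equation}
with fixed real coefficients satisfying $\sum_lb_l=1$, $b_{r+1-l}=b_l$ and $c_{r+1-l}=1-c_l$. We consider two families.

A \emph{splitting integrator} alternates drifts $x\mapsto x+tv$ with kicks $v\mapsto v-b_lhg(x)$, the $l$-th kick taking place at time $c_lh$. Thus $a_{lj}=b_j(c_l-c_j)$ for $j<l$, and $a_{lj}=0$ otherwise. Position Verlet has $r=1$, and velocity Verlet has $r=2$ and $c_1=0$. A \emph{composition} of $\Psi$ is a palindromic product $\Psi_{\tau_kh}\circ\dots\circ\Psi_{\tau_1h}$ with $\tau_i\ne0$ and $\sum_i\tau_i=1$. The triple jump uses $(\sigma,1-2\sigma,\sigma)$ with $\sigma=1/(2-2^{1/3})$. It raises either Verlet method to order four, and further compositions give every even order \citep{CG,FR,Y}.

The \emph{Gauss method} is the implicit collocation method at the $r$ Gauss--Legendre nodes. It has order $2r$ and positive weights, and $(a_{lj})$ is the square of its Runge--Kutta matrix. Both families are reversible and symplectic, and both conserve angular momentum for central forces \citep{HLW}.

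For a constant force, $Y_l$ differs from the exact position at time $c_lh$ by $h^2\delta_lg$, where
\begin{equation}\label{eq:offset}
\delta_l=\frac{c_l^2}2-\sum_ja_{lj}.
\end{equation}
We call $\delta_l$ the offset of stage $l$.

\begin{definition}
A splitting integrator is \emph{balanced} if $\sum_{l:\,\delta_l=\delta}b_l=0$ for every $\delta\ne0$.
\end{definition}

To see why offsets matter, note that a Taylor expansion of $\sum_lb_lg(Y_l)$ contains the term $\frac12h^4\sum_lb_l\delta_l^2\,\nabla^3f[g,g]$. The estimate of \citet{PW} shows that $\nabla^3f[v,v]$ has size $\sqrt d$, because $v$ is Gaussian and independent of $x$. The vector $g(x)$ is not independent of $x$, and $\nabla^3f[g,g]$ can have size $d$. Geometrically, stage $l$ can lie at distance $|\delta_l|h^2\sqrt d$ from the set on which $\pi$ concentrates. When this distance is large, smoothness no longer relates the Hessians seen by stages with different offsets, and the cancellations behind the classical order conditions are lost.

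This resembles order reduction for stiff equations \citep{PR}, although here the condition number is bounded and the cause is the dimension. Our upper bounds integrate by parts at stationarity. Cancellations at stationarity were used for first- and second-order schemes by \citet{PeW} and by \citet{CCLZ}, who also work with weighted divergences. All our results concern the integrators \eqref{eq:RKN}. They are not oracle lower bounds, since samplers of a different kind use subpolynomially many gradients \citep{OAI}.

Section \ref{sec:strong} collects the estimates used for the upper bounds, and Section \ref{sec:potentials} constructs the potentials used for the lower bounds. The bounds are proved in Section \ref{sec:guarantees} and combined in Section \ref{sec:main}.

\subsection{Estimates in the strong norm}\label{sec:strong}
Assumptions \ref{as:convex} and \ref{as:strong} are in force. For a smooth vector-valued function $F$ of $z=(x,v)$, let
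\[
\|F\|_k^2=\sum_{j=0}^k\EE_{\pi^*}\fn{D^jF}^2 .
\]
We write $F=\OO(h^j)$ if $\|F\|_1\le C\sqrt d\,h^j$, and we call $F$ \emph{regular} if $\|F\|_k\le C_k\sqrt d$ for every $k$. The functions $v$ and $g$ are regular, by \eqref{eq:contract} and $\EE|g|^2=\EE\tr\HH\le Ld$. If a matrix field $M(x)$ is regular then so is $M(x)v$, because $v$ is standard Gaussian. All functions below have derivatives of polynomial growth, which justifies the integrations by parts.

Let $\LL=v\cdot\nabla_x-g\cdot\nabla_v$ be the generator of $\Phi_t$. For a vector field $V$ on $\RR^{2d}$ put $\nabla^*V=\nabla H\cdot V-\operatorname{div}V$. Two integrations by parts give
\begin{equation}\label{eq:div}
\EE(\nabla^*V)^2=\EE\big[\tr((DV)^2)+V^T\nabla^2H\,V\big]\le C\|V\|_1^2 .
\end{equation}

\begin{lemma}\label{lem:calc}
\emph{(a)} If $F$ is regular, then so is $\LL F$, and for bounded $t$ and every $k$,
\[
F\circ\Phi_t=\sum_{j<k}\frac{t^j}{j!}\LL^jF+\OO(|t|^k).
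\]
\emph{(b)} If $\sn{Du},\sn{D^2u}\le C$ everywhere and $Y$ is $C$-Lipschitz, then for every $\tilde Y$,
\[
\|u\circ Y-u\circ\tilde Y\|_1\le C\|Y-\tilde Y\|_1 .
\]
\end{lemma}
\begin{proof}
Componentwise, $\LL F=\nabla^*(-\nabla_vF,\nabla_xF)$, so $\|\LL F\|_0\le C\|F\|_2$ by \eqref{eq:div}. The difference $D^k\LL F-\LL D^kF$ is a sum of one-index contractions of $D^j(v,-g)$ with $D^{k-j+1}F$, where $1\le j\le k$. Hence \eqref{eq:contract} gives $\|\LL F\|_k\le C\|F\|_{k+2}$. The flow preserves $\pi^*$ and is Lipschitz, so composition with $\Phi_t$ is bounded in $\|\cdot\|_1$. Taylor's formula now gives (a).

For (b), write
\[
D(u\circ Y-u\circ\tilde Y)=\big(Du(Y)-Du(\tilde Y)\big)DY+Du(\tilde Y)(DY-D\tilde Y),
\]
and use $\fn{Du(Y)-Du(\tilde Y)}\le C|Y-\tilde Y|$.
\end{proof}

At $h=d^{-1/8}$ the stages also contain errors of length $h^3\sqrt d\gg1$. These errors are Gaussian given $x$, and the next lemma shows that they can still be linearized.

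\begin{lemma}\label{lem:lin}
Let $u:\RR^d\to\RR^d$ satisfy $\sn{D^ju}\le C$ for $j=1,2,3$. Let $\zeta=eh^3\HH(x)v$ with $|e|\le C$, and suppose that $\sqrt d\,h^4\le1$. Then
\[
R:=u(x+\zeta)-u(x)-Du(x)\zeta=\OO(h^4).
\]
\end{lemma}
\begin{proof}
Fix $x$. Gaussian interpolation gives
\[
\EE_vR=\frac{e^2h^6}2\int_0^1\EE_v\big[D^2u(x+\sqrt t\,\zeta):\HH(x)^2\big]\,dt,
\]
so $|\EE_vR|\le Ch^6\fn{\HH^2}\le Ch^6\sqrt d$. By the Gaussian Poincar\'e inequality,
\[
\EE_v|R-\EE_vR|^2\le e^2h^6\,\EE_v\fn{(Du(x+\zeta)-Du(x))\HH}^2\le Ch^6\,\EE_v|\zeta|^2\le Ch^{12}d .
\]
Thus $\|R\|_0\le Ch^6\sqrt d$.

We next bound $\|R\|_2$. We have $\|\zeta\|_2+\|Du\,\zeta\|_2\le Ch^3\sqrt d$, and $u(x+\zeta)-u(x)=\OO(h^3)$ by Lemma \ref{lem:calc}(b). The chain rule and \eqref{eq:contract} give
\[
\fn{D^2[u(x+\zeta)-u(x)]}\le C\big(|\zeta|+\fn{D\zeta}+\fn{D\zeta}^2+\fn{D^2\zeta}\big).
\]
Since $\fn{D\zeta}\le Ch^3(\sqrt d+|v|)$, the quadratic term has $L^2$ norm at most $Ch^6d\le Ch^2\sqrt d$. Hence $\|R\|_2\le Ch^2\sqrt d$. Finally, by \eqref{eq:div},
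\[
\|DR\|_0^2=\sum_i\EE[R_i\,\nabla^*\nabla R_i]\le C\|R\|_0\|R\|_2\le Ch^8d.\qedhere
\]
\end{proof}

\subsection{Potentials that detect the stages}\label{sec:potentials}
For the harmonic oscillator $g(x)=x$, reversibility and area preservation imply that $\Psi_h$ has the matrix
\begin{equation}\label{eq:matrix}
\begin{pmatrix}\cos\theta&\chi\sin\theta\\-\chi^{-1}\sin\theta&\cos\theta\end{pmatrix},
\end{equation}
where $\theta=h+O(h^3)$ and $\chi=\chi(h)$ is even and analytic near $0$ \citep{BS}. By \eqref{eq:RKN}, the off-diagonal entries are $h-h^3\sum_lb_lc_l(1-c_l)$ and $-h+h^3\sum_lb_l(c_l^2/2-\delta_l)$, up to $O(h^5)$. Therefore
\begin{equation}\label{eq:chi}
\chi^2=1+h^2\Big(\tfrac32\Big(\sum_lb_lc_l^2-\tfrac13\Big)-\sum_lb_l\delta_l\Big)+O(h^4).
\end{equation}
Identify $\RR^2$ with $\mathbb C$, and let $y_l(h)$ be the stages of one step started on the circular orbit $(x,v)=(1,i)$. Since $y_l(-h)=\overline{y_l(h)}$, the radius $|y_l(h)|$ is even in $h$.

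\begin{definition}\label{def:unb}
Let $q\ge2$ be even. An integrator is \emph{unbalanced at order $q$} if
\[
|y_l(h)|=1+\rho_lh^q+O(h^{q+2})\quad\text{for all }l,
\]
and $\sum_{l:\,\rho_l=\rho}b_l\ne0$ for some $\rho\ne0$.
\end{definition}

For $q=2$ the expansion always holds, with $\rho_l=\delta_l$. So a splitting integrator is either balanced or unbalanced at order $2$.

\begin{lemma}\label{lem:potential}
Suppose that the integrator is unbalanced at order $q$. There is an integer $J$ such that, for each $N\ge2$, there are smooth functions $\psi_1,\dots,\psi_J:\RR\to\RR$ with the following properties. All constants are independent of $N$.
\begin{enumerate}
\item[(a)] Each $\psi_k$ vanishes near $0$ and satisfies $|\psi_k''|\le C$.
\item[(b)] The function $U_k(x)=\psi_k(|x|-\sqrt N)$ is smooth on $\RR^N$, with $\sn{\nabla^2U_k}\le C$ and $\fn{\nabla^jU_k}\le C_j$ for all $j\ge3$.
\item[(c)] For every $\ell\in[1,c\sqrt N]$ there is $k$ such that $\big|\sum_lb_l\psi_k'(\ell\rho_l)\big|\ge c\ell$.
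\end{enumerate}
\end{lemma}
\begin{proof}
Take $\rho$ as in Definition \ref{def:unb}. Choose $\phi\in C_c^\infty(\RR\setminus\{0\})$ and $\nu\in(1,2]$ such that
\[
\phi'(t\rho_l)=\mathbf 1\{\rho_l=\rho\}\qquad\text{for all $l$ and all }t\in[1,\nu].
\]
Choose $B$ so that the support of $\phi$ and all nonzero $\rho_l$ lie in $\{1/B\le|t|\le B\}$, and $J$ so that $\nu^J>2B^2$. Put
\[
\psi_k(t)=\sum_{\lambda\in\Lambda_k}\lambda^2\phi(t/\lambda),\qquad
\Lambda_k=\{\nu^j:j\equiv k\bmod J\}\cap\big[1,\sqrt N/(2B)\big].
\]
The summands have disjoint supports contained in $\{|t|\le\sqrt N/2\}$. Hence $|\psi_k^{(j)}|\le C_j$ for $j\ge2$, and $|\psi_k'|\le C\sqrt N$. This proves (a).

Given $\ell\in[1,\sqrt N/(2B)]$, take $k$ and $\lambda\in\Lambda_k$ with $\lambda\le\ell<\nu\lambda$. Only this summand contributes at the points $\ell\rho_l$. The sum in (c) therefore equals $\lambda\sum_{l:\rho_l=\rho}b_l$, which proves (c).

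On the support of $U_k$ we have $|x|\ge\sqrt N/2$. The eigenvalues of $\nabla^2U_k$ are $\psi_k''$ and $\psi_k'/|x|$, and both are bounded. The tensor $\nabla^j|x|$ is $|x|^{1-j}$ times a fixed linear combination of tensor products of $x/|x|$ and at most $\lfloor j/2\rfloor$ identity matrices. Its Frobenius norm is thus at most $C$ for $j=1,2$, and at most $C_j/\sqrt N$ for $j\ge3$. For $j\ge3$, the only term of Fa\`a di Bruno's formula for $\nabla^jU_k$ that contains $\psi_k'$ is $\psi_k'\nabla^j|x|$. Every term is therefore bounded in Frobenius norm, which proves (b).
\end{proof}

\section{Non-asymptotic guarantees and matching lower bounds}\label{sec:guarantees}
We measure the local error together with its first derivative, since this is what controls the energy error.

\begin{definition}
An integrator has \emph{uniform order} $q$ if, under Assumptions \ref{as:convex} and \ref{as:strong}, $\Psi_h-\Phi_h=\OO(h^{q+1})$ whenever $\sqrt d\,h^q\le1$.
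\end{definition}

Differentiating \eqref{eq:RKN} twice and using \eqref{eq:contract} shows that the stages are $C$-Lipschitz and that
\begin{equation}\label{eq:stab}
\sn{D\Psi_h-I}+\sn{D^2\Psi_h}\le Ch.
\end{equation}
For the Gauss method the stage equations are a contraction when $h\le h_0$, so the same computation applies.

\subsection{The local error}

\begin{proposition}\label{prop:local}
\emph{(a)} Every splitting integrator has uniform order $2$.

\noindent\emph{(b)} A balanced splitting integrator with $\sum_lb_lc_l^2=1/3$ has uniform order $4$.

\noindent\emph{(c)} The Gauss method with $r$ stages has uniform order $r+1$.
\end{proposition}
\begin{proof}
Let $X(t)$ be the position component of $\Phi_{th}$, and let $G(t)=g(X(t))$. Then
\begin{equation}\label{eq:stage}
Y_l-X(c_l)=h^2\Big(\int_0^{c_l}(c_l-t)G(t)\,dt-\sum_ja_{lj}g(Y_j)\Big).
\end{equation}
With $\Gamma_l=g(Y_l)-G(c_l)$, the position and velocity components of $\Psi_h-\Phi_h$ are
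\begin{equation}\label{eq:localerr}
\begin{aligned}
&h^2\Big(\int_0^1(1-t)G(t)\,dt-\sum_lb_l(1-c_l)G(c_l)\Big)-h^2\sum_lb_l(1-c_l)\Gamma_l,\\
&h\Big(\int_0^1G(t)\,dt-\sum_lb_lG(c_l)\Big)-h\sum_lb_l\Gamma_l .
\end{aligned}
\end{equation}

(a) Induction on $l$ in \eqref{eq:stage}, with Lemma \ref{lem:calc}(b), gives $Y_l-X(c_l)=\OO(h^2)$ and $\Gamma_l=\OO(h^2)$. By symmetry the quadrature rule $(b_l,c_l)$ is exact for affine functions. Lemma \ref{lem:calc}(a) then shows that both lines of \eqref{eq:localerr} are $\OO(h^3)$.

(b) The rule is now exact for cubics, so the quadrature terms in \eqref{eq:localerr} are $\OO(h^5)$. It remains to prove that
\begin{equation}\label{eq:goal}
\sum_lb_l\Gamma_l=\OO(h^4),\qquad\sum_lb_l(1-c_l)\Gamma_l=\OO(h^3).
\end{equation}
Insert $g(Y_j)=G(c_j)+\OO(h^2)$ in \eqref{eq:stage} and expand $G$ about $c_l$. Since $\LL g=\HH v$, we obtain
\[
Y_l=(x+h^2\delta_lg+\zeta_l)\circ\Phi_{c_lh}+\OO(h^4),
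\]
where
\[
\zeta_l=e_lh^3\HH v,\qquad e_l=\sum_{j<l}b_j(c_l-c_j)^2-\frac{c_l^3}3.
\]
We keep the offset inside the force and define
\[
u_\delta(x)=g(x+h^2\delta g(x)),\qquad
P_\delta=\frac{u_\delta-g}{h^2}=\delta\int_0^1\HH(x+th^2\delta g)\,g\,dt,\qquad
Q_\delta=Du_\delta\,\HH v .
\]
By the chain rule and \eqref{eq:contract}, every derivative of $u_\delta$ has bounded strong norm, and $P_\delta$ and $Q_\delta$ are regular, uniformly in $h$.

Lemma \ref{lem:calc}(b) gives $h^2g(x+\zeta_l)-h^2g(x)=\OO(h^5)$. A second application, with the Lipschitz map $Y_l$, gives
\[
g(Y_l)=[u_{\delta_l}(x+\zeta_l)]\circ\Phi_{c_lh}+\OO(h^4).
\]
By Lemma \ref{lem:lin}, the bracket equals $g+h^2P_{\delta_l}+h^3e_lQ_{\delta_l}+\OO(h^4)$. Lemma \ref{lem:calc}(a) now yields
\begin{equation}\label{eq:Gamma}
\Gamma_l=h^2P_{\delta_l}+h^3c_l\,\LL P_{\delta_l}+h^3e_lQ_{\delta_l}+\OO(h^4).
\end{equation}

Write $l'=r+1-l$. The symmetry of the coefficients gives
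\[
\sum_ja_{l'j}=\sum_{j>l}b_j(c_j-c_l)=\sum_ja_{lj}+\tfrac12-c_l,
\]
so $\delta_{l'}=\delta_l$. It also gives
\[
e_l+e_{l'}=\sum_jb_j(c_l-c_j)^2-\int_0^1(c_l-t)^2\,dt=0.
\]
On each set $\{l:\delta_l=\delta\}$ we therefore have $\sum b_le_l=0$ and $\sum b_lc_l=\frac12\sum b_l$. If $\delta\ne0$, then $\sum b_l=0$ because the integrator is balanced. If $\delta=0$, then $P_\delta=0$. Summing \eqref{eq:Gamma} over these sets proves \eqref{eq:goal}.

(c) Write the method as $Z_l=z+h\sum_jA_{lj}F(Z_j)$ and $\Psi_h=z+h\sum_lb_lF(Z_l)$, where $F=(v,-g)$. Each row of $A$ integrates polynomials of degree $r-1$ exactly over $[0,c_l]$. By Lemma \ref{lem:calc}(a), the exact values $\Phi_{c_lh}$ satisfy the stage equations up to $\OO(h^{r+1})$. Subtracting and using Lemma \ref{lem:calc}(b) gives $Z_l-\Phi_{c_lh}=\OO(h^{r+1})$ for $h\le h_0$. The final quadrature is exact for degree $2r-1$, so the local error is $\OO(h^{r+2})+\OO(h^{2r+1})=\OO(h^{r+2})$.
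\end{proof}

\subsection{Upper bounds}

\begin{proposition}\label{prop:upper}
Suppose that Assumptions \ref{as:convex} and \ref{as:strong} hold, the integrator has uniform order $q$, and $\sqrt d\,h^q\le1$. Then
\[
\EE_{\pi^*}\Delta H\le Cdh^{2q},\qquad 1-a(h)\le C\sqrt d\,h^q .
\]
Let $b^{\pm}=\sum_l\max\{\pm b_l,0\}$. If also $mb^+>Lb^-$ and $\gamma^2>Lb^+$, then for every initial law $\mu$ and every $k\ge0$,
\[
\WW_2(\mu K_h^k,\pi^*)\le Ce^{-ckh}\,\WW_2(\mu,\pi^*)+C\sqrt d\,h^q .
\]
\end{proposition}
\begin{proof}
Let $E_k=\Psi_h^k-\Phi_{kh}$. Then
\[
E_{k+1}=(\Psi_h\circ\Psi_h^k-\Psi_h\circ\Phi_{kh})+(\Psi_h-\Phi_h)\circ\Phi_{kh}.
\]
By \eqref{eq:stab}, Lemma \ref{lem:calc}(b) applies with $u=(\Psi_h-\mathrm{id})/h$ and $Y=\Phi_{kh}$. For $k<n$ it gives $\|E_{k+1}\|_1\le(1+Ch)\|E_k\|_1+C\sqrt d\,h^{q+1}$. Hence
\begin{equation}\label{eq:global}
\|E_n\|_1\le C\sqrt d\,h^q .
\end{equation}

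Put $V=E_n\circ\Phi_{-nh}$. The map $\mathrm{id}+V=\Psi_h^n\circ\Phi_{-nh}$ is symplectic. If $\Omega$ is the standard symplectic matrix, this means
\[
DV^T\Omega+\Omega\,DV=-DV^T\Omega\,DV.
\]
Multiplying by $\Omega^{-1}$ and taking traces gives $|\operatorname{div}V|\le\frac12\fn{DV}^2$. The exact flow preserves $H$ and $\pi^*$, so
\[
\EE\Delta H=\EE[H(z+V)-H(z)]\le\EE[\nabla H\cdot V]+C\,\EE|V|^2=\EE\operatorname{div}V+C\,\EE|V|^2\le C\|V\|_1^2 .
\]
With \eqref{eq:global} this is the first bound. By volume preservation, $\pi^*\circ\Psi_h^n$ is a probability density. Its total variation distance from $\pi^*$ is $1-a(h)$, and $\mathrm{KL}(\pi^*\,\|\,\pi^*\circ\Psi_h^n)=\EE\Delta H$. Pinsker's inequality gives the second bound.

For the last bound we follow \citet{SZ}. For fixed noise, one step of the unadjusted chain has Jacobian
\[
I+h\begin{pmatrix}0&I\\-\bar\HH&-\gamma I\end{pmatrix}+O(h^2),\qquad\bar\HH=\sum_lb_l\HH(Y_l),
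\]
in operator norm. For a tangent vector $(x,v)$ put $y=x+2v/\gamma$. The term of order $h$ changes $|x|^2+|y|^2$ by
\[
-\frac h\gamma\Big((y-x)^T(\gamma^2I-\bar\HH)(y-x)+(x+y)^T\bar\HH(x+y)\Big).
\]
The spectrum of $\bar\HH$ lies in $[mb^+-Lb^-,\,Lb^+]\subset(0,\gamma^2)$. Hence $K_h$ contracts the Wasserstein distance of this norm by a factor $1-ch$. Replacing $\Psi_h$ by $\Phi_h$ gives a kernel that preserves $\pi^*$, so $\WW_2(\pi^*K_h,\pi^*)\le C\sqrt d\,h^{q+1}$. Summing a geometric series completes the proof.
\end{proof}

The condition $mb^+>Lb^-$ always holds for Gauss methods. For the triple jump of velocity Verlet it holds when $L/m\le3.8$. The acceptance bound has no such restriction, and neither does the following mixing estimate.

\begin{corollary}\label{cor:mix}
Suppose that Assumptions \ref{as:convex} and \ref{as:strong} hold and the integrator has uniform order $q$. Let $T$ be a sufficiently small constant, $\mu\le M\pi$ and $0<\epsilon<1/2$. For a suitable $h$, Metropolized HMC started from $\mu$ is within total variation distance $\epsilon$ of $\pi$ after at most
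\[
C\,d^{1/(2q)}(M/\epsilon)^{1/q}\log^{1+1/q}(M/\epsilon)
\]
steps of the integrator in total.
\end{corollary}
\begin{proof}
Let $t=nh$, and let $X$ and $\hat X$ be the position components of $\Phi_t$ and $\Psi_h^n$. Both have $v$-derivative $t(I+O(t^2))$. For small $T$ we can therefore define $\zeta$ by $X(x,v+\zeta)=\hat X(x,v)$, and $\sn{D_v\zeta}\le1/2$. The variational equations and \eqref{eq:contract} give $\sn{D^2\Phi_t}\le C$. Differentiating the definition of $\zeta$ then shows that
\[
|\zeta|+\fn{D_v\zeta}\le C(|E_n|+\fn{DE_n}).
\]
For fixed $x$, the relative entropy of the law of $v+\zeta$ with respect to $\mathcal N(0,I)$ is
\[
\EE_v\big[\tfrac12|\zeta|^2+\tr D_v\zeta-\log\det(I+D_v\zeta)\big]\le\EE_v\big[|\zeta|^2+\fn{D_v\zeta}^2\big].
\]
Let $P$ and $\hat P$ be the kernels of exact and Metropolized HMC. Pinsker's inequality, \eqref{eq:global} and the bound on $1-a(h)$ give
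\[
\int\|P(x,\cdot)-\hat P(x,\cdot)\|_{\rm TV}\,\pi(dx)\le C\sqrt d\,h^q.
\]
Since $\mu P^j\le M\pi$ for all $j$, telescoping gives $\|\mu\hat P^k-\mu P^k\|_{\rm TV}\le CkM\sqrt d\,h^q$.

For $t\le1/(2\sqrt L)$, exact HMC with a common velocity contracts squared distances by $1-mt^2/4$ \citep{CV}. As $P$ is reversible, it has absolute spectral gap at least $mt^2/8$ \citep{O}. Thus $\|\mu P^k-\pi\|_{\rm TV}\le\sqrt M e^{-ck}$. Take $k=\lceil C\log(M/\epsilon)\rceil$ and $h^q=c\epsilon/(kM\sqrt d)$.
\end{proof}

For $q=4$ the dimension factor is $d^{1/8}$, compared with $d^{1/4}$ for leapfrog in \citet{CGJ}. Their result needs only three derivatives and is polylogarithmic in $1/\epsilon$.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Let $q\ge2$ be even. Suppose that the integrator is unbalanced at order $q$, or that $\chi(h)-1$ is not $O(h^{q+2})$. For each $d$ there is a smooth potential $f_d$, independent of $h$, with
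\[
\tfrac12I\preceq\nabla^2f_d\preceq\tfrac32I,\qquad\fn{\nabla^jf_d}\le C_j\quad(j\ge3),
\]
such that for all $h\le h_0$,
\[
a(h)\le C\exp(-c\,dh^{2q}).
\]
Moreover, for $\gamma=2$ we have $\WW_2(\pi_h,\pi^*)\ge c\sqrt d\,h^q$ whenever $\sqrt d\,h^q\ge C$.
\end{proposition}
\begin{proof}
Both claims only concern large values of $\sqrt d\,h^q$, so we may assume that this quantity is large. In the first four steps we suppose that $\chi-1=O(h^{q+2})$, so that the integrator is unbalanced at order $q$.

\emph{First step: the potential.} Take $J$ from Lemma \ref{lem:potential} and $N=\lfloor d/J\rfloor$. Let $x^{(1)},\dots,x^{(J)}$ be disjoint blocks of $N$ coordinates, and put
\[
f_d(x)=\tfrac12|x|^2+\eta\sum_{k=1}^JU_k(x^{(k)}).
\]
Here $\eta>0$ is a small constant. The constants implicit in $O(\cdot)$ below do not depend on $\eta$. The derivative bounds follow from Lemma \ref{lem:potential}(b).

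Set $\ell=\sqrt N h^q$, and assume $h\le\eta$ and $\ell\ge\eta^{-2}$. By Lemma \ref{lem:potential}, one block has a profile $\psi$ for which
\[
\beta:=\sum_lb_l\psi'(\ell\rho_l)\qquad\text{satisfies}\qquad c\ell\le|\beta|\le C\ell .
\]
The blocks evolve independently, and we now work in this one. Its force is $x+p(x)$, where
\[
p(x)=\eta\,\psi'(|x|-\sqrt N)\,\frac x{|x|}
\]
is $O(\eta)$-Lipschitz.

\emph{Second step: reduction to a plane.} Let $(x,v)$ have the stationary law of the block. The numerical trajectory stays in the plane spanned by $x$ and $v$. Identify this plane with $\mathbb C$ so that $x>0$ and $\operatorname{Im}v>0$, and let
\[
Z=\big|(x,v)-\sqrt N(1,i)\big|.
\]
The variable $\operatorname{Re}v$ is standard normal, and $\operatorname{Im}v$ is the length of a standard Gaussian vector in $\RR^{N-1}$. The density of $|x|$ is proportional to $t^{N-1}\exp(-t^2/2-\eta\psi(t-\sqrt N))$. It is $\frac12$-strongly log-concave, and its logarithmic derivative at $\sqrt N$ is $-1/\sqrt N$. Consequently
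\begin{equation}\label{eq:tail}
\mathbb P(Z>t)\le Ce^{-ct^2}.
\end{equation}
Put $w=v-ix$. Then
\begin{equation}\label{eq:energy}
H=\operatorname{Im}(\bar xv)+\tfrac12|w|^2+\eta\psi(|x|-\sqrt N).
\end{equation}
The first term is the angular momentum, which the integrator conserves exactly.

\emph{Third step: the energy error.} Suppose that $Z\le\eta^2\ell$. We compare the numerical trajectory with the numerical trajectory of the harmonic oscillator started from $\sqrt N(1,i)$. By \eqref{eq:matrix}, the latter is at $\sqrt Ne^{ik\theta}(1,i)+O(h^2\ell)$ after $k$ steps. Its stages are $Y^0_{k,l}=\sqrt Ne^{ik\theta}y_l(h)+O(h^2\ell)$. Hence, for $k<n$,
\[
|Y^0_{k,l}|-\sqrt N=\ell\rho_l+O(h^2\ell),\qquad p(Y^0_{k,l})=\eta\psi'(\ell\rho_l)e^{ikh}+O(\eta h\ell).
\]
Let $D_k=(D_k^x,D_k^v)$ be the difference between the two trajectories. Subtracting the two instances of \eqref{eq:RKN} gives $Y_{k,l}-Y^0_{k,l}=O(|D_k|+h^2\eta\ell)$ and
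\begin{equation}\label{eq:D}
D_{k+1}=D_k+h\Big(D_k^v,\,-D_k^x-\sum_lb_l\,p(Y_{k,l})\Big)+O\big(h^2(|D_k|+\eta\ell)\big).
\end{equation}
Gr\"onwall's inequality gives $D_k=O(\eta\ell)$ for $k\le n$. As $p$ is $O(\eta)$-Lipschitz, it follows that
\[
\sum_lb_l\,p(Y_{k,l})=\eta\beta e^{ikh}+O(\eta^2\ell).
\]
For $\tilde w_k=D_k^v-iD_k^x$, equation \eqref{eq:D} becomes
\[
\tilde w_{k+1}=e^{-ih}\tilde w_k-h\eta\beta e^{ikh}+O(h\eta^2\ell),\qquad\tilde w_0=O(\eta^2\ell).
\]
We have $\int_0^Te^{-i(T-t)}e^{it}\,dt=\sin T$, and $w=O(h^2\ell)$ on the comparison trajectory. Summing the recursion therefore gives
\[
w_n=-\eta\beta\sin T+O(\eta^2\ell),\qquad w_0=O(\eta^2\ell).
\]
At both ends of the trajectory $|x|-\sqrt N=O(\eta\ell)$, and $|\psi(t)|\le Ct^2$. By \eqref{eq:energy}, the energy error of the block is
\[
\tfrac12\eta^2\beta^2\sin^2T+O(\eta^3\ell^2)\ge c\eta^2\ell^2,
\]
once $\eta$ is small enough.

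The energy error $\Delta H'$ of the remaining coordinates is independent of this block, and $\EE e^{-\Delta H'}=1$ by volume preservation. Hence
\[
a(h)\le\mathbb P(Z>\eta^2\ell)+e^{-c\eta^2\ell^2}.
\]
Together with \eqref{eq:tail}, this proves the first claim.

\emph{Fourth step: the bias.} For small $\eta$ the matrix $\bar\HH$ has spectrum in $[1/2,3/2]$. As in the proof of Proposition \ref{prop:upper}, $K_h$ is then a contraction with factor $1-ch$, where $c$ does not depend on $\eta$. In particular $\pi_h$ exists and is unique.

Let $\vartheta=\eta\beta/\sqrt N=O(\eta h^q)$ and $\omega^2=1+\vartheta$. We compare the block with the chain for the linear force $\omega^2x$. By \eqref{eq:matrix} and scaling, that chain has the invariant law
\[
\tilde\pi=\mathcal N(0,s^2I)\otimes\mathcal N(0,I),\qquad s=\frac{\chi(\omega h)}\omega=1-\frac\vartheta2+O(\eta^2h^q).
\]
Under $\tilde\pi$, its stage $Y_l$ has independent centred Gaussian coordinates with standard deviation $1+\rho_lh^q+O(\eta h^q)$. Thus, in $L^2(\tilde\pi)$,
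\[
|Y_l|-\sqrt N=\ell\rho_l+O(\eta\ell),\qquad \frac{Y_l}{\sqrt N}=\frac x{\sqrt N}+O(h),\qquad\frac{Y_l}{|Y_l|}=\frac x{\sqrt N}+O(h).
\]
The force differences $k_l=p(Y_l)-\vartheta Y_l$ therefore satisfy $k_l=O(\eta\ell)$ and $\sum_lb_lk_l=O(\eta^2\ell)$ in $L^2(\tilde\pi)$. By \eqref{eq:RKN}, the two one-step maps differ by
\[
-h\Big(0,\sum_lb_lk_l\Big)+O\Big(h^2\max_l|k_l|\Big)=O(h\eta^2\ell).
\]
The velocity refreshment preserves $\tilde\pi$. Contraction now shows that the block marginal of $\pi_h$ is within distance $O(\eta^2\ell)$ of $\tilde\pi$.

On the other hand, $\tilde\pi$ is at distance $\sqrt N|s-1|=\eta|\beta|/2+O(\eta^2\ell)$ from the standard Gaussian. A radial coupling and \eqref{eq:tail} show that the standard Gaussian is within $O(1)=O(\eta^2\ell)$ of the block marginal of $\pi^*$. For small $\eta$, the triangle inequality gives $\WW_2(\pi_h,\pi^*)\ge c\eta\ell$.

\emph{Fifth step: the remaining case.} If $\chi-1$ is not $O(h^{q+2})$, then $|\chi-1|\ge ch^q$, because $\chi$ is even and analytic. Take $f_d=|x|^2/2$ and $N=d$. The second step applies with $\psi=0$, and \eqref{eq:matrix} gives
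\[
w_n=\sqrt d\,(\chi-\chi^{-1})\sin n\theta+O(Z),\qquad w_0=O(Z).
\]
Thus $\Delta H\ge c\ell^2$ whenever $Z$ is at most a small multiple of $\ell$, and \eqref{eq:tail} gives the first claim. The second holds because $\pi_h=\mathcal N(0,\chi^2I)\otimes\mathcal N(0,I)$.
\end{proof}

The Frobenius norm dominates $\|\cdot\|_{\{1\}\{2\}\{3\}}$, $\|\cdot\|_{\{1,2\}\{3\}}$ and all their higher-order analogues. So no dimension-free bounds on these norms of the higher derivatives can exclude the potentials $f_d$.

\subsection{The exponents}\label{sec:main}

\begin{theorem}\label{thm:main}
The following statements hold, whatever the classical order of the integrator.
\begin{enumerate}
\item[(a)] A balanced splitting integrator with $\sum_lb_lc_l^2=1/3$ satisfies $1-a(h)\le C\sqrt d\,h^4$ under Assumptions \ref{as:convex} and \ref{as:strong}. Every other splitting integrator has exponent $1/4$.
\item[(b)] Consider a splitting integrator, written so that $c_{l+1}\ne c_l$, in which no nonempty subfamily of $b_1,\dots,b_r$ sums to zero. It has exponent $1/8$ if it is a composition of velocity Verlet with $\sum_i\tau_i^3=0$. Otherwise it has exponent $1/4$.
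\item[(c)] Every composition of position Verlet has exponent $1/4$. Every composition of the triple jump of velocity Verlet, including the triple jump itself, has exponent $1/8$.
\item[(d)] For odd $r$, the Gauss method with $r$ stages has exponent $1/(2r+2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:upper}, an integrator has exponent $1/(2q)$ if it has uniform order $q$ and satisfies the hypothesis of Proposition \ref{prop:lower} with the same $q$. The uniform orders come from Proposition \ref{prop:local}.

(a) The first claim follows from Propositions \ref{prop:local}(b) and \ref{prop:upper}, and is trivial when $\sqrt d\,h^4>1$. An integrator that is not balanced is unbalanced at order $2$. A balanced one has $\sum_lb_l\delta_l=0$. If it also has $\sum_lb_lc_l^2\ne1/3$, then $\chi-1$ is not $O(h^4)$, by \eqref{eq:chi}. In both cases Proposition \ref{prop:lower} applies with $q=2$.

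(b) Under the hypothesis on the $b_l$, the integrator is balanced exactly when all offsets vanish. From \eqref{eq:offset},
\[
\delta_1=\frac{c_1^2}2,\qquad\delta_{l+1}-\delta_l=(c_{l+1}-c_l)\Big(\frac{c_l+c_{l+1}}2-\sum_{j\le l}b_j\Big).
\]
Put $\tau_l=c_{l+1}-c_l$ for $1\le l<r$, and $\tau_0=\tau_r=0$. All offsets vanish if and only if $c_1=0$ and $b_l=(\tau_{l-1}+\tau_l)/2$ for every $l$. This says that the integrator is the composition of velocity Verlet with steps $\tau_lh$. The rule $(b_l,c_l)$ is then a composite trapezoidal rule, so
\[
\sum_lb_lc_l^2-\frac13=\frac16\sum_l\tau_l^3.
\]
By (a), only the case $\sum_l\tau_l^3=0$ remains, and in that case the uniform order is $4$. As the offsets vanish, $|y_l(h)|=1+\rho_lh^4+O(h^6)$ for all $l$. The second stage is $y_2=1+i\tau_1h-\tau_1^2h^2/2$, so $\rho_2=\tau_1^4/8\ne0$. The weights of the stages with $\rho_l=\rho_2$ cannot sum to zero. The integrator is therefore unbalanced at order $4$.

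(c) Both Verlet methods are exact for a constant force. In a composition of position Verlet, stage $l$ therefore has offset $\tau_l^2/8\ne0$. The weights sum to one, so the integrator is not balanced, and (a) applies.

A composition of the triple jump of velocity Verlet is a composition of velocity Verlet whose cubed steps sum to zero. Its offsets vanish, so it has uniform order $4$. For the triple jump itself, $\rho_1=0$ and $\rho_2=\sigma^4/8$. Its step ends at $e^{ih}(1,i)+O(h^5)$, and running it backwards gives $y_{5-l}(h)=e^{ih}y_l(-h)+O(h^5)$. Hence $\rho_3=\rho_2$ and $\rho_4=0$. The two inner stages have total weight $1-\sigma$.

In a composition with steps $\tau_jh$, each triple jump starts within $O(h^5)$ of the circular orbit. Its inner stages thus have $\rho=\tau_j^4\sigma^4/8$, and its outer stages have $\rho=0$. The stages with $\rho\ne0$ have total weight $(1-\sigma)\sum_j\tau_j=1-\sigma\ne0$. The composition is therefore unbalanced at order $4$.

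(d) Let $\Pi(t)=\prod_j(t-c_j)$. The point $(1,i)$ is an eigenvector of the harmonic vector field, with eigenvalue $i$. The interpolation error in the collocation equations gives
\[
y_l(h)=e^{ic_lh}-\frac{(ih)^{r+1}}{r!}\int_0^{c_l}\Pi(t)\,dt+O(h^{r+2}).
\]
Legendre's equation $(t(1-t)\Pi')'=-r(r+1)\Pi$ shows that the integral equals
\[
-\frac{c_l(1-c_l)\Pi'(c_l)}{r(r+1)}\ne0.
\]
For odd $r$ the number $i^{r+1}$ is real, so $|y_l(h)|=1+\rho_lh^{r+1}+O(h^{r+3})$ with $\rho_l\ne0$. The weights are positive, so the method is unbalanced at order $r+1$.
\end{proof}

Part (a) decides, for every reversible splitting integrator, whether it improves on $d^{1/4}$. The barrier at $d^{1/8}$ is proved for the integrators in (b) and (c). We do not know whether a balanced splitting integrator with further exact cancellations among its kick coefficients can go below it.

\end{document}
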